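# Optimal Transport with Tight Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Takeda et al. (2024) reduced linear optimal transport (LOT) with a known cyclic symmetry to a small LOT whose costs are block minima. Later work treats unknown finite groups, and color refinement treats equitable partitions. We determine the smallest reduction of this kind. Every LOT instance has a unique coarsest partition for which the block-minimum reduction is exact. If it has $m$ classes per side, it is found by at most $2m-1$ rounds of maximum flow, and by at most three rounds if its block minima are distinct. It is never larger than a reduction by a group or by color refinement, and it can have constant size when those give no reduction at all. Soft clusterings cannot make it smaller. We also solve the problem up to additive shifts of the cost, and show that with arbitrary small costs even verifying a reduction is coNP-hard. For noisy costs and marginals, we recover a reduction whose error is independent of the number of points.

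## 1 Introduction

Discrete optimal transport (OT) asks for the cheapest coupling of two probability vectors on $d$ points. It has $d^2$ variables, so it is useful to replace an instance by an equivalent smaller one, especially when many instances share a cost matrix.

Takeda et al. (2024, Theorem 1) did this for LOT with a known cyclic symmetry of order $n$. They merge each orbit into a point and charge the minimum cost between two orbits. The resulting LOT has size $d/n$ and the same value. They left open the cases of unknown order and other groups, and the analysis of approximate symmetry. Unknown finite groups have since been treated (ICML 2026), and equitable partitions, which include all orbit partitions, reduce linear and convex programs in general (Grohe et al. 2014; Zhu and Chen 2026).

These symmetry and equitability assumptions constrain the whole cost matrix. The block-minimum reduction needs much less: the cheapest entries of each block must carry a coupling. We call such a partition *tight*. Finding one is the difficulty, because points in one class may have different masses, different sets of costs and different numbers of cheapest neighbors.

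First, we show that every instance has a coarsest tight partition, and we compute it (Theorem 1). The key fact is that a certain minimum cut never divides a class of any tight partition. We can therefore start from one class per side and split along cuts until the reduction is exact. The result is smallest even among reductions that assign points fractionally to clusters.

Next, we ask whether other aggregated costs do better. Allowing row and column shifts keeps the problem canonical and polynomial-time solvable, whereas allowing arbitrary costs makes verification coNP-hard (Theorem 2). For entropic and quadratic regularization, we show that the known equitability conditions are necessary (Proposition 1).

Finally, we allow additive noise $\delta$ in the costs and relative noise $\varepsilon$ in the marginals. Without knowing the hidden partition or its size $m$, we find a reduction of size at most $m$ with error $O(m^2\delta+m\varepsilon\|\mathbf C\|_\infty)$ (Theorem 3).

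## 2 Related Work

Beyond the cyclic case, *Optimal Transport with Symmetry Groups* (ICML 2026) recovers the orbits of a finite group from the cost matrix and solves OT on the orbit space. Grohe et al. (2014) compress linear programs by color refinement, and Zhu and Chen (2026) extend this to differentiable convex programs. Example 3 separates our reduction from these. Kayali and Suciu (2022) study approximately equitable partitions. They prove error bounds, show that constructing maximal ones is NP-hard, and use a heuristic.

The tightness condition itself has precedents. For networks without costs, it is the normalized matching condition in the flow morphisms of Harper (1974; 1980), who also studied these maps as a category. For metric costs, it is the condition defining the metric measure foliations of Galaz-García et al. (2018). Lemma 1 is a finite version of these ideas, and we do not claim it as new. Our contribution is to find the coarsest such partition of an arbitrary OT instance, to prove its optimality, and to handle shifts and noise.

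We use several classical tools: partition refinement (Paige and Tarjan 1987), monotonicity of supermodular maximizers (Topkis 1978), and level-set rounding (Lovász 1983). Lemma 3 adapts the passage from fractional automorphisms to equitable partitions (see Grohe et al. 2014). Using OT between components as an aggregated cost, as in Section 5.3, is familiar from mixture distances (Delon and Desolneux 2020).

## 3 Preliminary

### 3.1 Notations

The row set $I$ and column set $J$ have at most $d$ elements each. We write $\mathbf e_i$ for a unit vector and $u(A)=\sum_{i\in A}u_i$. A *stochastic* matrix is nonnegative with column sums one.

A *partition* $\pi$ is a partition of $I$ together with one of $J$. Its *size* is the larger of the two numbers of classes. A *block* is the product $P\times Q$ of a row class and a column class. A partition $\sigma$ is *coarser* than $\pi$ if each class of $\sigma$ is a union of classes of $\pi$; equality is allowed.

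### 3.2 Linear Optimal Transport (LOT)

For $\mathbf C\in\mathbb R^{I\times J}$ and probability vectors $\mathbf x,\mathbf y$, let
$$W_{\mathbf C}(\mathbf x,\mathbf y)=\min\{\langle\mathbf C,\mathbf T\rangle:\ \mathbf T\ge0,\ \mathbf T\mathbf 1=\mathbf x,\ \mathbf T^\top\mathbf 1=\mathbf y\}.$$
This function is continuous and jointly convex. An *instance* is a triple $(\mathbf C,\mathbf a,\mathbf b)$. We delete points of zero mass, so $\mathbf a,\mathbf b>0$.

### 3.3 Minimum Cuts

Fix $P\subseteq I$, $Q\subseteq J$, positive weights $u$ on $P$ and $v$ on $Q$, and a threshold $t$. For $A\subseteq P$, put
$$N_t(A)=\{j\in Q: C_{ij}\le t\text{ for some }i\in A\},\qquad h(A)=u(A)-v(N_t(A)).$$
The function $h$ is supermodular, so it has a smallest maximizer, denoted $A_t(u,v)$.

Consider the network with supplies $u$, sink capacities $v$, and an uncapacitated arc for each $C_{ij}\le t$. Its maximum flow has value $u(P)-\max h$, and $A_t(u,v)$ is the set of rows reachable from the source in the residual network. In particular, all the supply can be shipped exactly when $A_t(u,v)=\emptyset$.

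Scaling $u$ and $v$ by a common positive factor does not change $A_t$. Moreover,
$$u\le u',\ v\ge v'\quad\Longrightarrow\quad A_t(u,v)\subseteq A_t(u',v').\tag{1}$$
Indeed, let $A,A'$ be these two sets and $h,h'$ their objectives. Since $h'-h$ is nondecreasing under inclusion,
$$h(A)-h(A\cap A')\le h(A\cup A')-h(A')\le h'(A\cup A')-h'(A')\le0.$$
Thus $A\cap A'$ maximizes $h$, and so it equals $A$.

## 4 T-LOT: LOT with Tight Partitions

For a block $P\times Q$ of a partition, define
$$\mu_P=\frac{\mathbf a|_P}{a(P)},\qquad \nu_Q=\frac{\mathbf b|_Q}{b(Q)},\qquad G_{PQ}=\min_{i\in P,\,j\in Q}C_{ij}.$$
Probability vectors $\alpha,\beta$ on the classes lift to $\mathbf a^\alpha=\sum_P\alpha_P\mu_P$ and $\mathbf b^\beta=\sum_Q\beta_Q\nu_Q$. The choice $\alpha_P=a(P)$, $\beta_Q=b(Q)$ returns $\mathbf a,\mathbf b$.

**Definition 1.** A partition is *tight* if $W_{\mathbf C}(\mu_P,\nu_Q)=G_{PQ}$ for every block. Equivalently, every block carries a coupling $\mathbf R^{PQ}$ of $\mu_P$ and $\nu_Q$ supported on its cheapest entries.

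The partition into singletons is always tight. Here are coarser examples.

**Example 1 (Groups and Equitable Partitions).** A partition is *equitable* if $\mathbf a,\mathbf b$ are constant on classes and, within each block, all rows have the same multiset of costs and so do all columns. The cheapest entries of a block then form a biregular graph, and the uniform distribution on them is a coupling. Hence equitable partitions are tight. The orbits of any group preserving $(\mathbf C,\mathbf a,\mathbf b)$ form an equitable partition. This includes the setting of Takeda et al.

**Example 2 (Urban Planning without Symmetry).** Let $K$ be any compact convex region, such as a lake. Choose boundary points $p_s$, outward unit normals $n_s$ and positive weights $\omega_s$ summing to one. Place residents of mass $\omega_s\alpha_k$ at $p_s+r_kn_s$ and services of mass $\omega_s\beta_l$ at $p_s+r'_ln_s$, where $r_k,r'_l\ge0$. The distance to $K$ is 1-Lipschitz, so the Euclidean cost between levels $k$ and $l$ is at least $|r_k-r'_l|$. Equality holds for equal $s$. The partition into levels is therefore tight, whatever the shape of $K$.

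**Example 3 (No Equitable Structure).** Let $d=mn$ with $n\ge2$, take uniform marginals, and fix any $m\times m$ matrix $\mathbf G$. In each $n\times n$ block, put $G_{PQ}$ on an arbitrary permutation pattern. Fill the other positions with pairwise distinct numbers exceeding $\max\mathbf G$. This partition of size $m$ is tight. Yet each row and each column contains a value that occurs nowhere else. So the symmetry group is trivial, and the only equitable partition has size $d$.

## 5 Algorithms for T-LOT

### 5.1 Block Structure of Optimal Solution

**Lemma 1.** *A partition is tight if and only if*
$$W_{\mathbf C}(\mathbf a^\alpha,\mathbf b^\beta)=W_{\mathbf G}(\alpha,\beta)\quad\text{for all }\alpha,\beta.\tag{2}$$
*In that case, an optimal plan $\mathbf S$ of the small LOT gives the optimal plan*
$$\mathbf T=\sum_{P,Q}S_{PQ}\mathbf R^{PQ}.\tag{3}$$

*Proof.* Summing a coupling of $\mathbf a^\alpha,\mathbf b^\beta$ over blocks gives a coupling of $\alpha,\beta$ of no greater cost. So "$\ge$" holds in (2) for every partition. For a tight partition, (3) is feasible and costs $\langle\mathbf G,\mathbf S\rangle$, which gives equality. Conversely, (2) at unit vectors is Definition 1. ∎

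The next lemma lets us split classes without knowing the partition we seek. Section 6 uses it with $\delta>0$. For $\delta=0$, both of its conditions hold automatically.

**Lemma 2.** *Let $P,Q$ be unions of classes of $\pi$, with positive weights $u,v$, and let $\delta\ge0$. Suppose every block $P'\times Q'\subseteq P\times Q$ of $\pi$ carries a coupling of $u|_{P'}/u(P')$ and $v|_{Q'}/v(Q')$ supported on costs at most $G_{P'Q'}+\delta$. Let $A=A_t(u,v)$ and $N=N_t(A)$. Assume that*

*(i) $N_{t+\delta}(A)=N$, or*

*(ii) none of these $G_{P'Q'}$ lies in $(t-\delta,t]$.*

*Then $A$ and $N$ are unions of classes of $\pi$.*

*Proof.* Put $x_{P'}=u(A\cap P')/u(P')$ and $y_{Q'}=v(N\cap Q')/v(Q')$. Suppose $G_{P'Q'}\le t$. The coupling on this block uses costs at most $t+\delta$, and at most $t$ under (ii). Under either condition, it sends the mass of $A\cap P'$ into $N$. Hence
$$G_{P'Q'}\le t\quad\Longrightarrow\quad x_{P'}\le y_{Q'}.\tag{4}$$

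For $\tau\in(0,1)$, let $A^\tau$ be the union of the classes with $x_{P'}>\tau$, and $N^\tau$ the union of those with $y_{Q'}>\tau$. By (4), $N_t(A^\tau)\subseteq N^\tau$. Also $\int_0^1u(A^\tau)\,d\tau=u(A)$ and $\int_0^1v(N^\tau)\,d\tau=v(N)$. Therefore
$$h(A)=\int_0^1\big(u(A^\tau)-v(N^\tau)\big)\,d\tau\le\int_0^1h(A^\tau)\,d\tau\le h(A).$$
For almost every $\tau$, it follows that $A^\tau$ maximizes $h$ and $N_t(A^\tau)=N^\tau$. Since $A$ is the smallest maximizer, $A\subseteq A^\tau$. The identity $\int_0^1 u(A^\tau)\,d\tau=u(A)$ then forces $A=A^\tau$ for almost every $\tau$, and hence $N=N^\tau$. ∎

### 5.2 Algorithm for LOT

We will compare our reduction with a class that is wider than partitions. A *stochastic reduction* consists of a matrix $\mathbf H\in\mathbb R^{r\times s}$, stochastic encoders $\mathbf E,\mathbf E'$ and stochastic decoders $\mathbf D,\mathbf D'$ such that $\mathbf{DEa}=\mathbf a$, $\mathbf D'\mathbf E'\mathbf b=\mathbf b$, and
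$$W_{\mathbf H}(\mathbf{Ex},\mathbf E'\mathbf y)\le W_{\mathbf C}(\mathbf x,\mathbf y),\qquad W_{\mathbf C}(\mathbf D\alpha,\mathbf D'\beta)\le W_{\mathbf H}(\alpha,\beta)\tag{5}$$
for all probability vectors. These are the two inequalities in the proof of Lemma 1, now with overlapping clusters and a free choice of $\mathbf H$. They imply $W_{\mathbf C}(\mathbf a,\mathbf b)=W_{\mathbf H}(\mathbf{Ea},\mathbf E'\mathbf b)$.

**Theorem 1.** *For every instance $(\mathbf C,\mathbf a,\mathbf b)$, the following hold.*

*(a) There is a unique tight partition $\pi^\star$ that is coarser than every tight partition.*

*(b) If $\pi^\star$ has size $m$, Algorithm 1 finds it and its couplings $\mathbf R^{PQ}$ in at most $2m-1$ rounds. If the block minima of $\pi^\star$ are distinct, it takes at most three rounds.*

*(c) In every stochastic reduction, $r$ and $s$ are at least the numbers of row and column classes of $\pi^\star$, respectively.*

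**Algorithm 1: Smallest Exact Reduction for LOT**

1. Set $\sigma=(\{I\},\{J\})$.
2. Repeat the following round until no class is split.
   - For every block of $\sigma$, set $t=G_{PQ}$. Compute a maximum flow $\mathbf R^{PQ}$ and the sets $A_{PQ}=A_t(\mu_P,\nu_Q)$ and $N_{PQ}=N_t(A_{PQ})$.
   - Label each row $i\in P$ by $\big(\min_{j\in Q}C_{ij},\ \mathbf 1[i\in A_{PQ}]\big)_Q$.
   - Label each column $j\in Q$ by $\big(\min_{i\in P}C_{ij},\ \mathbf 1[j\in N_{PQ}]\big)_P$.
   - Split every class according to these labels.
3. Solve the small LOT of $\sigma$ and return the plan (3).

Part (c) uses the following lemma, proved in Appendix B.

**Lemma 3.** *Let $\mathbf X,\mathbf Y$ be stochastic with $\mathbf{Xa}=\mathbf a$ and $\mathbf{Yb}=\mathbf b$, and let $\pi$ consist of their communicating classes. Then the vectors $\mu_P$ and $\nu_Q$ are bases of the fixed spaces of $\mathbf X$ and $\mathbf Y$, respectively. If also $W_{\mathbf C}(\mathbf{Xe}_i,\mathbf{Ye}_j)\le C_{ij}$ for all $i,j$, then $\pi$ is tight.*

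*Proof of Theorem 1.* (a) Fix any tight partition $\pi$. We show by induction that $\sigma$ stays coarser than $\pi$. This holds initially. In each round, Lemma 2 with $\delta=0$ shows that $A_{PQ}$ and $N_{PQ}$ are unions of classes of $\pi$. Next, a row $i$ in a class $P'$ of $\pi$ has positive mass, so it meets the support of every $\mathbf R^{P'Q'}$. Thus
$$\min_{j\in Q}C_{ij}=\min_{Q'\subseteq Q}G_{P'Q'},\tag{6}$$
which depends only on $P'$. The same holds for columns. So the labels are constant on the classes of $\pi$, which completes the induction.

Suppose $A_{PQ}\ne\emptyset$. Then $\mu_P(A_{PQ})>\nu_Q(N_{PQ})$, so $N_{PQ}\ne Q$. If $A_{PQ}\ne P$, then $P$ is split. If $A_{PQ}=P$, then $N_{PQ}\ne\emptyset$ and $Q$ is split. In the last round, therefore, every $A_{PQ}$ is empty and every flow $\mathbf R^{PQ}$ is a coupling. The final $\sigma$ is tight and coarser than every tight partition, and this property determines it uniquely.

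(b) The total number of classes starts at $2$, never exceeds $2m$, and grows in every round but the last. This gives at most $2m-1$ rounds.

Now let the block minima of $\pi^\star$ be distinct, with the smallest in $P_0\times Q_0$. By (6), the first round isolates $P_0$ and $Q_0$. In the second round, the labels $G_{P'Q_0}$ and $G_{P_0Q'}$ separate all classes of $\pi^\star$. The third round splits nothing.

(c) Put $\mathbf X=\mathbf{DE}$ and $\mathbf Y=\mathbf D'\mathbf E'$. By (5), $W_{\mathbf C}(\mathbf{Xe}_i,\mathbf{Ye}_j)\le C_{ij}$. Lemma 3 gives a tight partition with at most $\operatorname{rank}\mathbf X\le r$ row classes and at most $\operatorname{rank}\mathbf Y\le s$ column classes. The partition $\pi^\star$ is coarser still. ∎

We now bound the running time. Suppose $\mathbf a,\mathbf b$ have a common denominator $U\ge2$ and costs can be compared in constant time. A maximum flow on $e$ arcs with integer capacities at most $U^{O(1)}$ takes deterministic time $e^{1+o(1)}\log U$ (Chen et al. 2022; van den Brand et al. 2023). The networks of one round have at most $3d^2$ arcs in total, so a round takes $d^{2+o(1)}\log U$ time.

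We can save time by first computing the coarsest equitable partition, of size $\bar m$. Color refinement does this in $O(d^2\log d)$ time (Berkholz, Bonsma, and Grohe 2017), using one colored vertex for each row, column and entry. For any coarser partition, passing to this $\bar m$-point instance preserves the block minima and, by Lemma 1, the block transport values. It therefore preserves tightness, and we may run Algorithm 1 on the smaller instance. Thus $\pi^\star$ and its couplings are found in time
$$O(d^2\log d)+m\,\bar m^{2+o(1)}\log U,$$
and the factor $m$ disappears when the block minima are distinct. Under cyclic symmetry of order $n$, we have $m\le\bar m\le d/n$. In Example 3 with distinct entries in $\mathbf G$, the time is almost linear in the input size.

### 5.3 Algorithm for LOT with Shifted Costs

One may ask only that
$$W_{\mathbf C}(\mathbf a^\alpha,\mathbf b^\beta)=W_{\mathbf H}(\alpha,\beta)\quad\text{for all }\alpha,\beta\tag{7}$$
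hold for *some* matrix $\mathbf H$. Unit vectors force $H_{PQ}=W_{\mathbf C}(\mu_P,\nu_Q)$. The one-block partition satisfies (7) trivially. We therefore prescribe a partition $\sigma_0$, whose class masses must be allowed to vary independently, and consider its refinements.

Call a partition *shift-tight* if it is tight for the cost $C_{ij}-F_i-F'_j$ for some vectors $F,F'$. A shift changes the transport value by a linear function of the marginals, so Lemma 1 gives (7) for such partitions. For squared Euclidean cost, this covers two point clouds that have the same symmetry about different centers.

**Theorem 2.**

*(a) Every $\sigma_0$ has a shift-tight refinement that is coarser than all its other shift-tight refinements. For rational data, it can be computed in polynomial time, together with its shifts.*

*(b) Deciding whether a given partition satisfies (7) for some $\mathbf H$ is coNP-hard, even for uniform marginals.*

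The proof is in Appendix C.

### 5.4 Limits for Regularized OT

Add a convex regularizer $\sum_{ij}\phi(T_{ij})$ to LOT. Assume that its conjugate $\phi^*$ is finite and differentiable, and that $\psi=(\phi^*)'$ tends to $0$ at $-\infty$. The dual objective is
$$\Phi(\mathbf w,\mathbf z)=\langle\mathbf w,\mathbf x\rangle+\langle\mathbf z,\mathbf y\rangle-\sum_{ij}\phi^*(w_i+z_j-C_{ij}).$$
The reduction of Takeda et al. (2024, Theorem 2) restricts $\Phi$ to potentials that are constant on classes. Call a partition *$\phi$-exact* if, for all class-constant $\mathbf x,\mathbf y\ge0$ of any common total mass, every maximizer of the restricted objective maximizes $\Phi$.

**Proposition 1.** *A partition is $\phi$-exact if and only if, for every block and every $t\in\mathbb R$, the matrix $(\psi(t-C_{ij}))_{i\in P,j\in Q}$ has equal row sums and equal column sums.*

*Proof.* Under the condition, $\nabla\Phi$ is class-constant at class-constant potentials. At a restricted maximizer its class sums vanish, so it is zero. By concavity the point is a global maximizer.

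Conversely, take any class-constant $\mathbf w,\mathbf z$. Let $\mathbf x,\mathbf y$ be the class averages of the marginals of $T_{ij}=\psi(w_i+z_j-C_{ij})$. Then $(\mathbf w,\mathbf z)$ is a restricted maximizer. Exactness gives $\nabla\Phi=0$, so the marginals of $\mathbf T$ are class-constant. Keep $w_P+z_Q=t$ and send the potentials of all other classes to $-\infty$. ∎

For $\phi(x)=\lambda x^2/2$ on $x\ge0$, the function $t\mapsto\sum_j(t-C_{ij})_+$ determines the multiset of costs, so the condition is equitability of $\mathbf C$. For entropy, it says that each block of the kernel $e^{-C_{ij}/\lambda}$ has equal row sums and equal column sums. Sufficiency is the usual equitable-partition argument. Necessity shows that the gain in Example 3 is specific to LOT.

## 6 Algorithm for LOT with Approximately Tight Partitions

Noise destroys the ties on which tightness depends. Fix $\delta,\varepsilon\ge0$ and put $\kappa=1+\varepsilon$.

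**Definition 2.** A partition is *$(\delta,\varepsilon)$-tight* if there are positive vectors $\mathbf a^\circ,\mathbf b^\circ$, entrywise within a factor $\kappa$ of $\mathbf a,\mathbf b$, such that every block carries a coupling of their normalized restrictions supported on costs at most $G_{PQ}+\delta$.

For example, take an instance with any symmetry group. Perturb each cost by at most $\delta/2$ and each mass by a factor of at most $\kappa$. The orbit partition is then $(\delta,\varepsilon)$-tight.

Algorithm 2 splits only along cuts that survive a small change of both the threshold and the supply.

**Algorithm 2: Reduction under Noise**

1. Set $\sigma=(\{I\},\{J\})$.
2. For each block of $\sigma$, run stages $M=1,2,\dots$ until a set is accepted. Stage $M$ tries the untried integer pairs $0\le k<M^2$, $0\le l\le M$.
   - Set $t=G_{PQ}+(2k+1)\delta$, $\rho=\kappa^{-8l-6}$ and $A=A_t(\rho\mu_P,\nu_Q)$.
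   - Accept $A$ if $A=A_t(\kappa^4\rho\mu_P,\nu_Q)$ and $N_{t+\delta}(A)=N_t(A)$.
3. If some accepted set is nonempty, split along all accepted sets $A$ and their sets $N_t(A)$, and return to step 2.
4. Otherwise, complete the flow of each block arbitrarily to a coupling $\mathbf R^{PQ}$ of $\mu_P,\nu_Q$.

**Theorem 3.** *Let $m$ be the least size of a $(\delta,\varepsilon)$-tight partition. Algorithm 2, which is not given $m$, uses $O(m^4)$ maximum flows on $O(d^2)$ arcs. Its output is coarser than every $(\delta,\varepsilon)$-tight partition, so it has size at most $m$. For all $\alpha,\beta$, the lift (3) of an optimal small plan has marginals exactly $\mathbf a^\alpha,\mathbf b^\beta$ and satisfies*
$$W_{\mathbf G}(\alpha,\beta)\le W_{\mathbf C}(\mathbf a^\alpha,\mathbf b^\beta)\le\langle\mathbf C,\mathbf T\rangle\le W_{\mathbf G}(\alpha,\beta)+2m^2\delta+(8m+6)\,\varepsilon\,\Omega,$$
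*where $\Omega=\max\mathbf C-\min\mathbf C$.*

*Proof.* Let $\pi$ be $(\delta,\varepsilon)$-tight, and assume inductively that $\sigma$ is coarser. Fix a block $P\times Q$ of $\sigma$ and a threshold $t$. Put $u=\mathbf a^\circ|_P/a(P)$ and $v=\mathbf b^\circ|_Q/b(Q)$. Write $A(\rho)=A_t(\rho\mu_P,\nu_Q)$ and $A^\circ(\rho)=A_t(\rho u,v)$. By (1) and scaling,
$$A(\kappa^{-2}\rho)\subseteq A^\circ(\rho)\subseteq A(\kappa^2\rho)\qquad\text{for all }\rho>0.\tag{8}$$

*Accepted sets respect $\pi$.* By (8), an accepted set equals $A^\circ(\kappa^2\rho)$. Lemma 2(i) shows that it and its neighborhood are unions of classes of $\pi$. This completes the induction.

*A set is accepted by stage $m$.* Take $\pi$ of size $m$. At most $m^2-1$ of its block minima inside $P\times Q$ exceed $G_{PQ}$. The $m^2$ intervals $(t-\delta,t+\delta]$ with $k<m^2$ are disjoint and lie above $G_{PQ}$. So one of them contains none of these block minima. Fix its $t$.

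By Lemma 2(ii), every $A^\circ(\rho)$ is a union of classes of $\pi$. If a block $P'\times Q'$ contains a cost at most $t+\delta$, then $G_{P'Q'}\le t-\delta$, and its coupling gives $Q'\subseteq N_t(P')$. Hence $N_{t+\delta}(A^\circ(\rho))=N_t(A^\circ(\rho))$.

The $m+2$ sets $A^\circ(\kappa^{-8l})$, $0\le l\le m+1$, are nested unions of at most $m$ classes. So those at $l$ and $l+1$ coincide for some $l\le m$. For $\rho=\kappa^{-8l-6}$, (1) and (8) give
$$A^\circ(\kappa^{-8l-8})\subseteq A(\rho)\subseteq A(\kappa^4\rho)\subseteq A^\circ(\kappa^{-8l}).$$
All four sets are equal, so this pair $(k,l)$ passes both tests.

*Number of flows.* A nonempty accepted set has $\nu_Q(N_t(A))<\rho\mu_P(A)\le1$. Since $t\ge G_{PQ}$, it causes a proper split, as in Theorem 1. There are thus at most $2m-1$ rounds, each trying $O(m^3)$ pairs. For each pair, the networks of all blocks can be joined into one with $O(d^2)$ arcs.

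*Error.* At termination, each block ships mass $\rho\ge\kappa^{-8m-6}\ge1-(8m+6)\varepsilon$ at costs at most $G_{PQ}+2m^2\delta$. The remaining mass costs at most $G_{PQ}+\Omega$ per unit. Summing with weights $S_{PQ}$ gives the upper bound. The lower bound holds for every partition, by the proof of Lemma 1. ∎

Some dependence on $m$ is unavoidable for a partition coarser than all approximately tight ones. Take one column and $2m$ rows of equal mass with costs $\delta,2\delta,\dots,2m\delta$, where $\delta>0$. The least size of a $(\delta,0)$-tight partition is $m$. Any two consecutive rows can be merged, so the output has a single row class, and its block minimum is in error by $(m-\frac12)\delta$.

## 7 Discussions and Limitations

(I) One LOT with polynomially bounded integer data can already be solved in $d^{2+o(1)}$ time (Chen et al. 2022). Our improvement concerns the size of the reduced problem and the instances that admit a reduction. Once $\pi^\star$ is known, each further pair $\alpha,\beta$ requires only an LOT of size $m$.

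(II) Minimality refers to reductions satisfying (2) or (5). For one fixed pair of marginals, a coarser partition may happen to give the right value.

(III) We do not know whether $\pi^\star$ can always be found in almost linear time, or whether the factor $m^2$ in Theorem 3 can be lowered to $m$.

(IV) The results are theoretical, and we report no experiments.

## 8 Conclusion

Every LOT instance has a smallest exact block-minimum reduction, and minimum cuts find it with no knowledge of any symmetry. It is at least as small as the reductions from cyclic symmetry, general groups and equitable partitions, and it can be smaller by a factor of $d$. The same cut argument gives guarantees when the structure is both unknown and approximate.

## References

- Berkholz, C.; Bonsma, P.; and Grohe, M. 2017. Tight lower and upper bounds for the complexity of canonical colour refinement. *Theory Comput. Syst.* arXiv:1509.08251.
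- Chen, L.; Kyng, R.; Liu, Y. P.; Peng, R.; Probst Gutenberg, M.; and Sachdeva, S. 2022. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
- Delon, J.; and Desolneux, A. 2020. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.*
- Galaz-García, F.; Kell, M.; Mondino, A.; and Sosa, G. 2018. On quotients of spaces with Ricci curvature bounded below. *J. Funct. Anal.* arXiv:1704.05428.
- Grohe, M.; Kersting, K.; Mladenov, M.; and Selman, E. 2014. Dimension reduction via colour refinement. *ESA*. arXiv:1307.5697.
- Harper, L. H. 1974. The morphology of partially ordered sets. *J. Combin. Theory Ser. A*.
- Harper, L. H. 1980. The global theory of flows in networks. *Adv. Appl. Math.*
- ICML 2026. *Optimal Transport with Symmetry Groups*. icml.cc/virtual/2026/poster/65591.
- Kayali, M.; and Suciu, D. 2022. Quasi-stable coloring for graph compression. arXiv:2211.11912.
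- Lovász, L. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.
- Paige, R.; and Tarjan, R. E. 1987. Three partition refinement algorithms. *SIAM J. Comput.*
- Takeda, S.; Akagi, Y.; Marumo, N.; and Niwa, K. 2024. Optimal transport with cyclic symmetry. *AAAI*. arXiv:2311.13147.
- Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Oper. Res.*
- van den Brand, J.; Chen, L.; Kyng, R.; Liu, Y. P.; Peng, R.; Probst Gutenberg, M.; Sachdeva, S.; and Sidford, A. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*.
- Zhu, B.; and Chen, Z. 2026. Exact instance compression for convex empirical risk minimization via color refinement. arXiv:2602.00437.

## Appendix A: Counter-Examples to Refinement without Cuts

Take uniform marginals and
$$\mathbf C_1=\begin{pmatrix}0&1&1\\0&1&1\\1&0&0\end{pmatrix},\qquad \mathbf C_2=\begin{pmatrix}0&0&0\\1&0&0\\1&1&0\end{pmatrix}.$$
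In $\mathbf C_1$, every row and column has minimum $0$, but the transport value is $1/3$. So splitting by minima alone stops too early. In $\mathbf C_2$, the one-block partition is tight, but the rows have different numbers of zeros. So splitting by counts, as color refinement does, goes too far.

## Appendix B: Proof of Lemma 3

A finite Markov chain with a positive stationary vector has no transient states. Each communicating class $P$ of $\mathbf X$ is therefore closed, with unique stationary distribution $\mu_P$. These vectors form a basis of the fixed space, and for $i\in P$,
$$\frac1N\sum_{k<N}\mathbf X^k\mathbf e_i\longrightarrow\mu_P.$$
The same holds for $\mathbf Y$.

For an optimal coupling $\mathbf T$ of $\mathbf x,\mathbf y$, joint convexity gives
$$W_{\mathbf C}(\mathbf{Xx},\mathbf{Yy})\le\sum_{ij}T_{ij}W_{\mathbf C}(\mathbf{Xe}_i,\mathbf{Ye}_j).\tag{9}$$
Under the additional hypothesis, the right side is at most $W_{\mathbf C}(\mathbf x,\mathbf y)$. Iterating gives $W_{\mathbf C}(\mathbf X^k\mathbf e_i,\mathbf Y^k\mathbf e_j)\le C_{ij}$. Average over $k$ and pass to the limit, using convexity and continuity. This yields $W_{\mathbf C}(\mu_P,\nu_Q)\le C_{ij}$ for all $(i,j)\in P\times Q$, which is tightness. ∎

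## Appendix C: Proof of Theorem 2

**Part (a).** Let $\mathcal K$ be the set of tuples $(\mathbf X,\mathbf Y,f,g)$ with the following properties. The matrices are stochastic, fix $\mathbf a$ and $\mathbf b$ respectively, and have no transitions between different classes of $\sigma_0$. The vectors satisfy $\langle f,\mathbf a\rangle=\langle g,\mathbf b\rangle=0$ and
$$W_{\mathbf C}(\mathbf{Xe}_i,\mathbf{Ye}_j)\le C_{ij}+f_i+g_j\quad\text{for all }i,j.\tag{10}$$
Introducing one coupling for each $(i,j)$ describes $\mathcal K$ by polynomially many linear constraints. It contains $(\mathrm{Id},\mathrm{Id},0,0)$. Maximize each entry of $\mathbf X$ and $\mathbf Y$ by linear programming and average the solutions. This gives a member of $\mathcal K$ whose matrices have maximal support. Let $\pi$ be its partition into communicating classes. It refines $\sigma_0$.

We first show that $\pi$ is shift-tight. Applying (9) and (10) to the fixed vectors $\mu_P,\nu_Q$ gives $\langle f,\mu_P\rangle+\langle g,\nu_Q\rangle\ge0$. Averaging over $Q$ with weights $b(Q)$ gives $\langle f,\mu_P\rangle\ge0$. Since $\langle f,\mathbf a\rangle=0$, all these numbers vanish. Thus $f$ is orthogonal to the fixed space of $\mathbf X$, and likewise $g$ to that of $\mathbf Y$. We can therefore solve the linear systems
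$$f=(\mathbf X^\top-\mathrm{Id})F,\qquad g=(\mathbf Y^\top-\mathrm{Id})F'.\tag{11}$$
Put $C'_{ij}=C_{ij}-F_i-F'_j$. Then
$$W_{\mathbf C'}(\mathbf{Xe}_i,\mathbf{Ye}_j)=W_{\mathbf C}(\mathbf{Xe}_i,\mathbf{Ye}_j)-(\mathbf X^\top F)_i-(\mathbf Y^\top F')_j.$$
So, given (11), inequality (10) is equivalent to $W_{\mathbf C'}(\mathbf{Xe}_i,\mathbf{Ye}_j)\le C'_{ij}$. By Lemma 3, $\pi$ is tight for $\mathbf C'$.

Now let $\pi'$ be any shift-tight refinement of $\sigma_0$, with shifts $F,F'$. Using its classes, set $\mathbf{Xe}_i=\mu_P$ for $i\in P$ and $\mathbf{Ye}_j=\nu_Q$ for $j\in Q$, and define $f,g$ by (11). Then $\langle f,\mathbf a\rangle=\langle g,\mathbf b\rangle=0$, and the same equivalence shows that this tuple lies in $\mathcal K$. Its matrices are positive within every class of $\pi'$. By maximality of support, $\pi$ is coarser than $\pi'$.

**Part (b).** Take a 3-CNF formula with $n\ge2$ clauses indexed by $\mathbb Z_n$, and let $L$ be its set of literal occurrences. Put $I=J=L\times\mathbb Z_n$, with uniform marginals and classes $\{\ell\}\times\mathbb Z_n$. We call $L\times\{s\}$ *layer* $s$. Let $H_{\ell\ell'}=-n$ if $\ell,\ell'$ are complementary, and $0$ otherwise. Define
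$$C_{(\ell,s),(\ell',s')}=H_{\ell\ell'}+B_{(\ell,s),(\ell',s')},$$
where
$$B_{(\ell,s),(\ell',s')}=\begin{cases}0&\text{if }s'=s,\\-1&\text{if }s'=s+1\text{ and }\ell=\ell'\text{ lies in clause }s,\\ n&\text{otherwise.}\end{cases}$$
Within a block, a nonidentity permutation uses at least two off-diagonal entries, and at most one of them has $B=-1$. By Birkhoff's theorem, the transport value of the block is $H_{\ell\ell'}$. So $\mathbf H$ is the only candidate in (7), and "$\le$" holds there by lifting plans. We show that equality always holds exactly when the formula is unsatisfiable.

Suppose it is satisfiable. Choose a true occurrence $\ell_s$ in each clause $s$, and let $\alpha=\beta$ be uniform on these. No two are complementary, so $W_{\mathbf H}(\alpha,\beta)=0$. Match $(\ell_s,s)$ to $(\ell_s,s+1)$ for every $s$, at cost $-1$ each. Every layer has $n-1$ rows and $n-1$ columns of positive mass left, and we match these within the layer at cost $0$. The total is negative, so (7) fails.

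Suppose it is unsatisfiable, and fix $\alpha,\beta$. Let $\mathbf w,\mathbf z$ be optimal dual potentials for $W_{\mathbf H}(\alpha,\beta)$, with slacks $r_{\ell\ell'}=H_{\ell\ell'}-w_\ell-z_{\ell'}\ge0$. For complementary $\ell,\ell'$,
$$r_{\ell\ell}+r_{\ell'\ell'}=r_{\ell\ell'}+r_{\ell'\ell}+2n\ge2n.$$
Hence the occurrences with $r_{\ell\ell}<n$ can all be made true at once. Some clause $s_0$ therefore contains none of them.

For any coupling $\mathbf T$ of $\mathbf a^\alpha,\mathbf b^\beta$, the difference $\langle\mathbf C,\mathbf T\rangle-W_{\mathbf H}(\alpha,\beta)$ is the cost of $\mathbf T$ under $r+B$. Every layer has mass $1/n$ on both sides, so summing $\mathbf T$ over $\ell,\ell'$ gives a circulation on $\mathbb Z_n$. Its unit costs are at least

- $0$ on loops,
- $n-1$ on the arc $s_0\to s_0+1$,
- $-1$ on the other arcs $s\to s+1$,
- $n$ on all remaining arcs.

A simple cycle other than a loop has at most $n$ arcs. It either uses an arc of the last kind or is the full cycle through $s_0\to s_0+1$. In both cases its cost is nonnegative. Decomposing the circulation into simple cycles gives $\langle\mathbf C,\mathbf T\rangle\ge W_{\mathbf H}(\alpha,\beta)$, so (7) holds. ∎
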